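\documentclass[11pt]{amsart}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[NEFs with one quadratic relation on the diagonal]{Natural exponential families with one quadratic relation on the diagonal of the variance function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
Let $X$ have its law in a natural exponential family on $\R^n$ whose variance function satisfies the single relation
\[
V_{11}(m)+\dots+V_{dd}(m)=A(m_1^2+\dots+m_d^2)+\ell(m),
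\]
with $\ell$ affine. For $A\le0$ we find all possible joint laws of $S=(X_1,\dots,X_d)$ and $T=\ell(X)$. This classifies the families when $d=n$, or when $d=n-1$ and $\ell$ depends on $m_n$. If $A<0$, then $S$ and $T$ are the sum and the sum of squared norms of an i.i.d.\ sample of size $-1/A$, and only a Gaussian sample can have a non-integer size. If $A=0$, they are a L\'evy process and its quadratic variation at time one. For $A>0$ we settle the case where $d=1$ and $S$ is bounded below: up to an affine map, one obtains a subordinator and its quadratic variation at an independent gamma time.
\end{abstract}
\maketitle

\section{Introduction}\label{s:intro}

We begin with the standard terminology. Let $\mu$ be a positive measure on $\R^n$ that is not carried by an affine hyperplane, and suppose that its Laplace transform $L_\mu(\theta)=\int e^{\ip{\theta}{x}}\mu(dx)$ is finite on a set with nonempty interior $\Theta(\mu)$. The probability measures
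\[
L_\mu(\theta)^{-1}e^{\ip{\theta}{x}}\mu(dx),\qquad \theta\in\Theta(\mu),
\]
are the \emph{tilts} of $\mu$. They form the \emph{natural exponential family} (NEF) $F$ generated by $\mu$. A member of $F$ is determined by its mean $m$. Its covariance matrix $V(m)$, viewed as a function of $m$, is the \emph{variance function} of $F$.

Since $V$ determines $F$, it is customary to classify NEFs by the form of $V$. Morris \cite{Mo} did this for quadratic variance functions on the line. In $\R^n$, Letac \cite{Le} treated affine $V$, and Casalis \cite{Ca} the case where $V(m)-A\,m\otimes m$ is affine. For cubic variance functions see Hassairi and Letac \cite{HL}.

Other characterizations use only a part of $V$. Kokonendji and Masmoudi \cite{KM} work with its determinant, and Letac and Weso{\l}owski \cite{LW} prescribe it up to an unknown multiple of a fixed matrix. The Meixner ensembles of Bryc and Letac \cite{BL} are defined by a matrix-valued quadratic relation. Bar-Lev et al.\ \cite{BB} found all NEFs in which every $V_{ii}$ depends on $m_i$ alone. The work closest to ours concerns bivariate families with
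\begin{equation}\label{two}
V_{11}=Am_1^2+am_1+bm_2+e,\qquad V_{22}=Am_2^2+a'm_1+b'm_2+e'.
\end{equation}
Chachulska \cite{Ch} studied $A=0$. For $A<0$ and $b\neq0$, Matysiak \cite{Ma} showed that $-1/A$ is an integer, and that $F$ is generated by the corresponding convolution power of a measure with at most four atoms, which lie on a parabola. Her argument combines the two equations into an ordinary differential equation of order four.

We ask what remains of this when the second equation in \eqref{two} is deleted. The first one is then a partial differential equation with an infinite-dimensional set of solutions. Must $-1/A$ still be an integer, and can the families still be listed?

They can be listed for all $A\le0$, and also for $A>0$ when the first coordinate is bounded on one side. In the case $A<0$, integrality has exactly one exception, which comes from the normal law. For $A\le 0$ our argument applies to a sum of diagonal entries in any dimension. In particular it covers families with a quadratic trace, and it solves the $n$-dimensional version of \eqref{two}, raised in the introduction of \cite{Ma}, for these values of $A$.

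The results are stated in Section \ref{s:main}. Section \ref{s:powers} deals with fractional convolution powers, Section \ref{s:neg} with $A\le0$, and Section \ref{s:pos} with $A>0$. A tail estimate needed for $A=0$ is deferred to Appendix \ref{app}.

\section{Main Results}\label{s:main}

Let $1\le d\le n$, let $A\in\R$, and let $\ell$ be an affine function on $\R^n$. We consider NEFs $F$ on $\R^n$ such that
\begin{equation}\label{rel}
V_{11}(m)+\dots+V_{dd}(m)=A(m_1^2+\dots+m_d^2)+\ell(m).
\end{equation}
For $X$ with law in $F$, put $S=(X_1,\dots,X_d)$, $T=\ell(X)$, and
\[
L(\theta,s)=\E\, e^{\ip{\theta}{S}+sT},\qquad k=\log L,\qquad (\theta,s)\in\R^d\times\R .
\]
Let $\Theta$ be the interior of $\{L<\infty\}$. It is convex and contains the origin. Throughout, $\nabla$ and $\Delta$ act on $\theta$ only. Relation \eqref{rel} gives, near the origin and hence by analyticity on all of $\Theta$,
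\begin{equation}\label{pde}
\Delta k=A|\nabla k|^2+\partial_sk .
\end{equation}
Suppose that $d=n$, or that $d=n-1$ and $\ell$ depends on $m_n$. Then $X$ is an affine function of $(S,T)$, and \eqref{pde} is equivalent to \eqref{rel}. This applies to the first equation of \eqref{two} when $b\ne0$, with $S=X_1$ and $T=aX_1+bX_2+e$.

We therefore state the results for \eqref{pde}. A random vector $(S,T)\in\R^d\times\R$ is called \emph{admissible} if $S$ is not constant and $L$ is finite near the origin. Its law may be carried by a hyperplane. Gaussian laws may be degenerate, and $\N=\{1,2,\dots\}$. For a L\'evy process $Z$ in $\R^d$ with Gaussian covariance $\Sigma$, the quadratic variation is
\[
[Z]_t=t\operatorname{tr}\Sigma+\sum_{u\le t}|Z_u-Z_{u-}|^2 .
\]

\begin{theorem}\label{neg}
Let $A\le0$. An admissible pair $(S,T)$ satisfies \eqref{pde} if and only if its law is one of the following.
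\begin{enumerate}[(a)]
\item $A=-1/N$ with $N\in\N$, and $(S,T)\sim\sum_{i=1}^N(\xi_i,|\xi_i|^2)$, where the $\xi_i$ are i.i.d.\ random vectors in $\R^d$.
\item $A=-1/r$ with $r\in(1,\infty)\setminus\N$, the vector $S$ is Gaussian, and
\[
(S,T)\sim\Big(S,\ \frac{|S|^2}{r}+\sum_{j=1}^d\lambda_jQ_j\Big).
\]
Here $r\lambda_1,\dots,r\lambda_d$ are the eigenvalues of the covariance of $S$, and the $Q_j$ are chi-square variables with $r-1$ degrees of freedom, independent of each other and of $S$.
\item $A=0$, and $(S,T)\sim(Z_1,[Z]_1)$ for a L\'evy process $Z$ in $\R^d$.
\end{enumerate}
\end{theorem}

Note that infinite divisibility in (c) is part of the conclusion. The same is true in the next theorem.

\begin{theorem}\label{pos}
Let $A>0$ and $d=1$. Let $(S,T)$ be admissible, with $a=\operatorname{ess\,inf}S>-\infty$. Then \eqref{pde} holds if and only if
\begin{equation}\label{sub}
(S-a,\ T+2AaS-Aa^2)\sim(Z_\tau,[Z]_\tau),
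\end{equation}
where $Z$ is a subordinator and $\tau$ is an independent gamma variable with shape $1/A$ and scale $1$.
\end{theorem}

Replacing $S$ by $-S$ covers the case where $S$ is bounded above.

\begin{remark}
The one-sided bound cannot be dropped, even if one allows every real $a$ and every L\'evy process $Z$ in \eqref{sub}. With $r=1/A$, the function
\[
L(\theta,s)=(2e^{-s}\cos\theta-1)^{-r}=\sum_{j\ge0}\binom{r+j-1}{j}\Big(\frac{e^{s}}{2\cos\theta}\Big)^{r+j}
\]
satisfies \eqref{pde}. It is a Laplace transform, because every negative power of $\cos\theta$ is one \cite{Mo}. Here $|\E e^{iyS}|$ decays exponentially, whereas \eqref{sub} would give $|\E e^{iyS}|\ge c(1+y^2)^{-r}$. For $A>0$ we do not classify the solutions with $S$ unbounded on both sides, or with $d\ge2$.
\end{remark}

The alternative between (a) and (b) in Theorem \ref{neg} comes from the following characterization of the normal law, which needs no moment assumption.

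\begin{theorem}\label{powers}
Let $\xi$ be a non-constant random vector in $\R^d$, let $r>0$, and put
\begin{equation}\label{R}
R(\theta,s)=\E\, e^{\ip{\theta}{\xi}+s|\xi|^2},\qquad \theta\in\R^d,\ s<0.
\end{equation}
Then $R^r$ is, on this half-space, the Laplace transform of a probability measure if and only if either $r\in\N$, or $\xi$ is Gaussian and $r\ge1$.
\end{theorem}

In other words, the J{\o}rgensen set \cite{Jo} of the law of $(\xi,|\xi|^2)$ is $[1,\infty)$ if $\xi$ is Gaussian, and $\N$ otherwise.

We finally return to several relations. Let $\mathcal P$ be a partition of $\{1,\dots,n\}$. Given $b_I\in\R^n$ and $c_I\in\R$, consider
\begin{equation}\label{part}
\sum_{i\in I}V_{ii}(m)=A\sum_{i\in I}m_i^2+\ip{b_I}{m}+c_I,\qquad I\in\mathcal P,
\end{equation}
and write $q_I(x)=\sum_{i\in I}x_i^2-\ip{b_I}{x}$.

\begin{corollary}\label{cor}
Let $A\le0$, and let $X$ have its law in a NEF $F$ on $\R^n$. Then $F$ satisfies \eqref{part} if and only if one of the following holds.
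\begin{enumerate}[(i)]
\item $A=-1/N$ with $N\in\N$, and $X$ is distributed as a sum of $N$ i.i.d.\ vectors with values in $\{x: q_I(x)=c_I/N\text{ for all }I\}$.
\item $A=0$, the law of $X$ is infinitely divisible, its L\'evy measure is carried by $\{x:q_I(x)=0\text{ for all }I\}$, its Gaussian covariance satisfies $\Sigma b_I=0$ for all $I$, and \eqref{part} holds at the one point $m=\E X$.
\end{enumerate}
\end{corollary}

\begin{remark}
If $\mathcal P$ has one block, then \eqref{part} prescribes the trace of $V$, and the sets in (i) and (ii) are spheres. If $\mathcal P$ consists of singletons, it prescribes the diagonal. The sets then have at most $2^n$ points, since on them every polynomial agrees with a combination of the $2^n$ square-free monomials. For $n=2$ and $A<0$ we recover the description found in \cite{Ma}.
\end{remark}

\section{Proof of Theorem \ref{powers}}\label{s:powers}

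It is classical that a simple complex zero of a Laplace transform excludes its non-integer powers. Our task is to find such a zero. For $z,w\in\C^d$ we write $z\cdot w=\sum z_jw_j$. The first lemma touches the zero set with a real hypersurface that is non-characteristic for $\Delta$, in the spirit of Zerner \cite{Ze}.

\begin{lemma}\label{touch}
Let $f$ be an entire function on $\C^d$ that has a zero, but no zero in $\R^d$. Then $f$ has a zero $z_0$ such that the lowest homogeneous term of $z\mapsto f(z_0+z)$ is $c\,(\omega\cdot z)^p$, with $c\ne0$, $p\ge1$ and $\omega\cdot\omega\ne0$.
\end{lemma}

\begin{proof}
Let $z_0=x_0+iy_0$ minimize $h(x+iy)=\sqrt{1+|x|^2}+2|y|$ on the zero set of $f$. Since $y_0\ne0$, the function $h$ is smooth near $z_0$. Its differential there is $z\mapsto\operatorname{Re}(\omega\cdot z)$, where
\[
\omega=\frac{x_0}{\sqrt{1+|x_0|^2}}-2i\frac{y_0}{|y_0|},\qquad \operatorname{Re}(\omega\cdot\omega)<-3 .
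\]
Let $P$ be the lowest homogeneous term of $f(z_0+z)$, and $p$ its degree. As $\varepsilon\downarrow0$, the functions $\varepsilon^{-p}f(z_0+\varepsilon z)$ converge to $P$ locally uniformly. On a compact subset of the half-space $\operatorname{Re}(\omega\cdot z)<0$ they have no zeros for small $\varepsilon$, because $h(z_0+\varepsilon z)<h(z_0)$ there. By Hurwitz's theorem, $P$ has no zero in this half-space. Being homogeneous, $P$ can then vanish only where $\omega\cdot z=0$. So each irreducible factor of $P$ is proportional to $\omega\cdot z$.
\end{proof}

The function \eqref{R} extends holomorphically to $\C^d\times\{\operatorname{Re}s<0\}$, where it satisfies the heat equation $\partial_sR=\Delta R$. We combine Lemma \ref{touch} with the classical fact that the heat flow splits a multiple zero like a Hermite polynomial.

\begin{proposition}\label{simple}
If $\xi$ is not Gaussian, there are $z_1\in\C^d$ and a real $s_1<0$ such that $R(z_1,s_1)=0$ and $\nabla R(z_1,s_1)\ne0$.
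\end{proposition}

\begin{proof}
Put $f=R(\cdot,-1)$. Then $f>0$ on $\R^d$ and $|f(z)|\le e^{|z|^2/4}$. Suppose that $f$ has no zeros. By the Borel--Carath\'eodory inequality, $\log f$ is a polynomial of degree at most two, so $e^{-|x|^2}\mathbb P(\xi\in dx)$ is a multiple of a Gaussian law. The law of $\xi$ then has, on an affine subspace, a density that is the exponential of a polynomial of degree at most two. Hence $\xi$ is Gaussian, contrary to the assumption.

Thus Lemma \ref{touch} applies to $f$. By the heat equation, the Taylor series of $R$ at $(z_0,-1)$ is
\[
R(z_0+z,-1+t)=\sum_{j\ge0}\frac{t^j}{j!}\,\Delta^jf(z_0+z).
\]
Give $z$ weight one and $t$ weight two. A homogeneous term of $f(z_0+z)$ of degree $q$ contributes only terms of weight $q$. Consequently, locally uniformly in $z$,
\[
\lim_{\varepsilon\downarrow0}\varepsilon^{-p}R(z_0+\varepsilon z,-1+\varepsilon^2)
=c\sum_{j\ge0}\frac{\Delta^j(\omega\cdot z)^p}{j!}
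=c\,\kappa^pH_p\Big(\frac{\omega\cdot z}{\kappa}\Big).
\]
Here $\kappa^2=-2\,\omega\cdot\omega\ne0$, and $H_p(w)=\exp(-\frac12\frac{d^2}{dw^2})w^p$ is the Hermite polynomial, whose $p$ zeros are simple. Choose $v\in\C^d$ with $\omega\cdot v=\kappa$. By Hurwitz's theorem, $w\mapsto R(z_0+\varepsilon wv,-1+\varepsilon^2)$ has a simple zero for small $\varepsilon>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{powers}]
Integer powers are always Laplace transforms. Suppose that $\xi$ is not Gaussian and that $L=R^r$ is a Laplace transform. Take $(z_1,s_1)$ from Proposition \ref{simple} and fix $s=s_1$. Both $R$ and $L$ extend to entire functions of $\theta$, so the identity
\[
R\,\nabla L=rL\,\nabla R
\]
extends from $\R^d$ to $\C^d$. Near $z_1$ the function $R$ is a local coordinate. We can therefore write $L=R^jU$, where $j\ge0$ is an integer and the holomorphic function $U$ does not vanish identically on $\{R=0\}$. The identity becomes $(r-j)U\nabla R=R\nabla U$. Restricting to $\{R=0\}$ gives $r=j$.

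Now let $\xi\sim N(\gamma,\Sigma)$. After a rotation, $\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_d)\neq0$ and
\[
R(\theta,s)=\prod_{j=1}^d(1-2s\lambda_j)^{-1/2}\exp\frac{\lambda_j\theta_j^2/2+\gamma_j\theta_j+\gamma_j^2s}{1-2s\lambda_j}.
\]
With $S\sim N(r\gamma,r\Sigma)$, it follows that
\begin{equation}\label{gauss}
R(\theta,s)^r=\E\, e^{\ip{\theta}{S}+s|S|^2/r}\cdot\prod_{j=1}^d(1-2s\lambda_j)^{-(r-1)/2}.
\end{equation}
For $r>1$ this is the Laplace transform of the law displayed in Theorem \ref{neg}(b). Suppose that $r<1$ and that $R^r$ is the transform of a law $\nu$. By \eqref{gauss}, the convolution of $\nu$ with a non-degenerate law on the axis $\{0\}\times\R$ is carried by the paraboloid $\{(x,|x|^2/r)\}$. This is impossible, since each line parallel to that axis meets the paraboloid only once.
\end{proof}

\section{Proof of Theorem \ref{neg}}\label{s:neg}

\subsection{From the variance function to the domain of $L$}
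We first rewrite \eqref{pde} as a regression property, as in Laha and Lukacs \cite{LL}.

\begin{lemma}\label{reg}
Let $A\in\R$, and let $(S,T)$ be admissible and satisfy \eqref{pde}. Take $N\ge2$ independent copies $(S_i,T_i)$, and let $(\bar S,\bar T)$ be their sum. Then
\begin{equation}\label{regr}
\frac{N+A}{N-1}\ \E\Big[\sum_{i=1}^N|S_i-\bar S/N|^2\ \Big|\ \bar S,\bar T\Big]=\bar T+\frac AN|\bar S|^2 .
\end{equation}
\end{lemma}

\begin{proof}
For $(\theta,s)\in\Theta$, multiply each side by $L(\theta,s)^{-N}e^{\ip{\theta}{\bar S}+s\bar T}$ and take expectations. The left side gives $(N+A)\Delta k$, and the right side gives $N\partial_sk+A\Delta k+NA|\nabla k|^2$. These agree by \eqref{pde}. Uniqueness of Laplace transforms yields \eqref{regr}.
\end{proof}

Take $N>|A|$. Then the right side of \eqref{regr} is nonnegative on the support of $(\bar S,\bar T)$. This support contains $(Nx,Nt)$ whenever $(x,t)$ is in the support of $(S,T)$. Hence
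\begin{equation}\label{supp}
T\ge-A|S|^2\quad\text{almost surely.}
\end{equation}

\begin{proposition}\label{domain}
If $A\le0$ and the admissible pair $(S,T)$ satisfies \eqref{pde}, then $\Theta\supset\R^d\times(-\infty,0]$.
\end{proposition}

Since $\{L<\infty\}$ is convex and contains a neighborhood of the origin, it is enough to show that $L(\theta,s)<\infty$ whenever $s<0$. For $A<0$ this follows at once from \eqref{supp}. The case $A=0$ is proved in Appendix \ref{app}.

\subsection{From the heat equation to the law of $(S,T)$}
We use the linearizing substitution of \cite{Ma}. For $A\ne0$ and $R=L^{-A}$,
\begin{equation}\label{heat}
\Delta R-\partial_sR=-AR\,\big(\Delta k-A|\nabla k|^2-\partial_sk\big).
\end{equation}
Thus \eqref{pde} is the heat equation for $R$. For $A=0$ it is the heat equation for $k$ itself. We also need Widder's theorem (\cite{Wi}; for all $d$, see \cite[Theorem 1.1]{LZ} and the discussion following it): \emph{every nonnegative solution of $\partial_su=\Delta u$ on $\R^d\times(-\infty,0]$ has the form
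\[
u(\theta,s)=\int_{\R^d}e^{\ip{\theta}{x}+s|x|^2}\sigma(dx)
\]
for a nonnegative Borel measure $\sigma$.}

\begin{proof}[Proof of Theorem \ref{neg}]
Let $A=-1/r<0$, and assume \eqref{pde}. By Proposition \ref{domain}, \eqref{heat} and Widder's theorem, $R=L^{1/r}$ has the form \eqref{R}. The representing measure is a probability because $R(0,0)=1$, and it is not a point mass because $S$ is not constant. Theorem \ref{powers} and \eqref{gauss} now give (a) or (b). Conversely, in both cases $L^{1/r}$ has the form \eqref{R}. So \eqref{pde} holds for $s<0$, and by analyticity on $\Theta$.

Let $A=0$, and assume \eqref{pde}. By \eqref{supp} we have $T\ge0$. So $\partial_sk$ is a nonnegative solution of the heat equation on $\R^d\times(-\infty,0]$. Let $\sigma$ be its representing measure. It is finite and has all exponential moments. Put $\Pi(dx)=|x|^{-2}\sigma(dx)$ on $\R^d\setminus\{0\}$, and
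\[
\psi(\theta,s)=\int\big(e^{\ip{\theta}{x}+s|x|^2}-1-\ip{\theta}{x}\big)\,\Pi(dx),\qquad s\le0 .
\]
Then $\Delta\psi=\partial_s\psi=\partial_sk-\sigma(\{0\})$. Therefore
\[
k(\theta,s)=\psi(\theta,s)+\sigma(\{0\})s+h(\theta),\qquad \Delta h=\sigma(\{0\}),\quad h(0)=0.
\]
As $s\to-\infty$, the Hessian of $\psi$ in $\theta$ tends to zero by dominated convergence. Since $k$ is convex, so is $h$. Each second directional derivative of $h$ is thus a nonnegative harmonic function on $\R^d$, hence a constant. We obtain
\begin{equation}\label{LK}
k(\theta,s)=\ip{\gamma}{\theta}+\tfrac12\ip{\theta}{\Sigma\theta}+s\operatorname{tr}\Sigma+\psi(\theta,s)
\end{equation}
with $\Sigma$ positive semidefinite. This is the L\'evy--Khintchine formula for $(Z_1,[Z]_1)$, where $Z$ has mean $\gamma$, Gaussian covariance $\Sigma$ and L\'evy measure $\Pi$. Conversely, an admissible pair $(Z_1,[Z]_1)$ has a cumulant function of the form \eqref{LK}, and differentiation gives $\Delta k=\partial_sk$.
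\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Adding the relations \eqref{part} gives \eqref{rel} with $d=n$. So Theorem \ref{neg} applies, with $S=X$ and with $T$ an affine function of $X$, which excludes case (b). It remains to decide when \eqref{part} holds in the two other cases. Let $D_I(\theta)$ be the left side of \eqref{part} minus the right side, evaluated for the tilt of the law of $X$ by $\theta$.

If $A=-1/N$ and $X$ is a sum of $N$ independent copies of $\xi$, then
\[
D_I(\theta)=\frac{\E\big[(Nq_I(\xi)-c_I)e^{\ip{\theta}{\xi}}\big]}{\E\, e^{\ip{\theta}{\xi}}}.
\]
This vanishes identically if and only if $q_I(\xi)=c_I/N$ almost surely.

If $A=0$ and $X$ is infinitely divisible with L\'evy measure $\Pi$, then
\[
D_I(\theta)=D_I(0)-\ip{\Sigma b_I}{\theta}+\int q_I(x)\big(e^{\ip{\theta}{x}}-1\big)\,\Pi(dx).
\]
The conditions in (ii) make this zero. Conversely, let $D_I\equiv0$. Applying $\Delta$ shows that the signed measure $|x|^2q_I(x)\Pi(dx)$ has zero Laplace transform. So $q_I=0$ $\Pi$-almost everywhere, and then $\Sigma b_I=0$.
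\end{proof}

\section{Proof of Theorem \ref{pos}}\label{s:pos}

Equation \eqref{pde} says that $\operatorname{Var}S=A(\E S)^2+\E T$ under every tilt. This property is invariant under the affine map on the left of \eqref{sub}. We may therefore assume that $a=0$.

Put $r=1/A$. If the subordinator $Z$ has drift $\gamma\ge0$ and L\'evy measure $\Pi$, then for $\theta,s<0$ the Laplace transform of $(Z_\tau,[Z]_\tau)$ is $R^{-r}$, where
\begin{equation}\label{Rsub}
R(\theta,s)=1-\gamma\theta-\int_0^\infty\big(e^{\theta u+su^2}-1\big)\,\Pi(du).
\end{equation}
This function solves the heat equation, so sufficiency follows from \eqref{heat}.

For the rest of the section we assume \eqref{pde} and put $R=L^{-A}$. Widder's theorem is no longer available, since $R$ is known to be positive only on $\Theta$, and $\Theta$ need not contain a half-space.

\subsection{The support}

\begin{lemma}\label{between}
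Almost surely, $0\le T\le S^2$.
\end{lemma}

\begin{proof}
Since $S_i\ge0$, the sum of squares in \eqref{regr} lies between $0$ and $(1-1/N)\bar S^2$. Hence
\begin{equation}\label{sandwich}
-\frac AN u^2\le t\le u^2
\end{equation}
whenever $(u,t)$ is a sum of $N\ge2$ points of the support of $(S,T)$. Taking two equal points shows that $|t|\le Cu^2$ on this support. As $\operatorname{ess\,inf}S=0$, the support contains the origin. Adding $N-1$ copies of the origin, we see that each point of the support satisfies \eqref{sandwich} for every $N\ge2$.
\end{proof}

Choose $\eta>0$ with $(\eta,0)\in\Theta$. Since $S\ge0$, we have $(\theta,0)\in\Theta$ for all $\theta\le\eta$. Put
\[
\varphi(y)=R(-y,0),\qquad y>-\eta .
\]
This function is positive and nondecreasing. It is also concave, because $\varphi''=\partial_sR=-AR\,\partial_sk$ and $T\ge0$.

\subsection{Complete monotonicity}

\begin{proposition}\label{cm}
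The function $-\varphi''$ is completely monotone on $(0,\infty)$.
\end{proposition}

The heat equation expresses $-\varphi^{(2j)}$ through the moments of $T$. We show that the term with the highest moment, which is nonnegative, dominates in the $L^1$ norm attached to the Post--Widder inversion formula. The estimate of the remaining terms follows Bender's treatment of rapidly growing power series \cite{Be}.

\begin{proof}
Let $y\ge0$ and write $z=y+\eta$. Let $\E_y$ denote expectation under the tilt by $(-y,0)$. Constants $C$ do not depend on $y$ or $j$. Put
\[
\beta_j=\Big(\frac32\Big)^j\frac{(2j)!}{j!},\qquad
\delta_j=\sum_{1\le l\le j/2}\Big(\frac32\Big)^l\binom jl^{-1}.
\]
Since $\binom jl\ge(j/l)^l\ge2^l$ in this sum, $\delta_j\to0$ by dominated convergence. We shall twice use the following consequence: a sequence of finite numbers $x_j\ge0$ satisfying
\begin{equation}\label{boot}
x_j\le C+C\delta_j\max_{i<j}x_i
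\end{equation}
for all large $j$ is bounded.

\emph{Step 1: moments.} As $\varphi$ is positive and concave on $(-\eta,\infty)$, the ratio $\varphi(y)/(y+\eta)$ is nonincreasing there. Hence $\varphi(y)\le Cz$ and
\[
\E_y\,e^{5zS/6}=\Big(\frac{\varphi(y)}{\varphi(y-5z/6)}\Big)^{r}\le6^r,
\qquad\text{so}\qquad
\E_yS^p\le6^r\,p!\,\Big(\frac{6}{5z}\Big)^p .
\]
By Lemma \ref{between}, the functions $t_j(y)=\E_yT^j/j!$ satisfy
\begin{equation}\label{tj}
0\le t_j\le C\beta_jz^{-2j}.
\end{equation}
Moreover, $\varphi^{(p)}/\varphi$ is a polynomial in the moments $\E_yS^i$, homogeneous of weight $p$ when $\E_yS^i$ has weight $i$. So, for each fixed $p$,
\begin{equation}\label{decay}
\varphi^{(p)}(y)=O(z^{1-p}).
\end{equation}

\emph{Step 2: a recursion.} For $j\ge1$ put $a_j=-\varphi^{(2j)}/(j!\,\varphi)$. Since $\partial_s^jR=\partial_\theta^{2j}R$, expanding $R(-y,s)/\varphi(y)$ in powers of $s$ gives
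\[
1-\sum_{j\ge1}a_js^j=\Big(1+\sum_{j\ge1}t_js^j\Big)^{-A}.
\]
Take logarithmic derivatives in $s$, clear denominators and compare coefficients. The result is
\begin{equation}\label{rec}
a_j=At_j+e_j,\qquad e_j=-\sum_{i=1}^{j-1}\frac{j-i+Ai}{j}\,t_i\,a_{j-i}.
\end{equation}
The fractions are at most $1+A$. Also $\binom{2j}{2i}\ge\binom ji^2$, so that $\beta_i\beta_{j-i}\le\beta_j\binom ji^{-1}$. By \eqref{tj} and \eqref{rec}, the numbers $x_j=\sup_{y\ge0}z^{2j}|a_j|/\beta_j$ are finite and satisfy \eqref{boot}. Thus
\begin{equation}\label{aj}
|a_j|\le C\beta_jz^{-2j}.
\end{equation}
In each product in $e_j$, bound the factor with the smaller index by \eqref{tj} or \eqref{aj}. This gives
\begin{equation}\label{ej}
|e_j|\le C\sum_{1\le l\le j/2}\beta_l\,z^{-2l}\big(|a_{j-l}|+t_{j-l}\big).
\end{equation}

\emph{Step 3: the error is small in $L^1$.} For $j\ge2$ define
\[
J_j(f)=\frac{j!}{(2j-3)!}\int_0^\infty f(y)\,\varphi(y)\,y^{2j-3}\,dy,\qquad M_j=J_j(|a_j|+t_j).
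\]
Each $M_j$ is finite, by \eqref{tj}, \eqref{aj} and $\varphi\le Cz$. Repeated integration by parts, in which \eqref{decay} removes the terms at infinity, gives for $\lambda\ge0$
\begin{equation}\label{taylor}
-\varphi''(\lambda)=-\int_\lambda^\infty\varphi^{(2j)}(y)\frac{(y-\lambda)^{2j-3}}{(2j-3)!}\,dy
=J_j\big(a_j\,(1-\lambda/y)_+^{2j-3}\big).
\end{equation}
In particular $J_j(a_j)=-\varphi''(0)$, so $AJ_j(t_j)\le|\varphi''(0)|+J_j(|e_j|)$. Since $t_j\ge0$, we also have $|a_j|\le At_j+|e_j|$. Therefore
\begin{equation}\label{Mj}
M_j\le C+CJ_j(|e_j|).
\end{equation}
Let $j\ge4$, $1\le l\le j/2$ and $p=j-l$, so that $p\ge2$ and $j\le2p$. For $f\ge0$, the inequality $y\le z$ gives
\[
J_j(\beta_lz^{-2l}f)\le\Big(\frac32\Big)^l\frac{\binom jl}{\binom{2j}{2l}}\cdot\frac{2j(2j-1)(2j-2)}{2p(2p-1)(2p-2)}\,J_p(f)
\le14\Big(\frac32\Big)^l\binom jl^{-1}J_p(f).
\]
With \eqref{ej} we get
\begin{equation}\label{Je}
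J_j(|e_j|)\le C\delta_j\max_{2\le p<j}M_p .
\end{equation}
By \eqref{Mj} and \eqref{Je}, the sequence $M_j$ satisfies \eqref{boot}, so it is bounded. Then \eqref{Je} shows that $J_j(|e_j|)\to0$.

\emph{Step 4: the limit.} As $q\to\infty$, $(1-v/q)_+^q\to e^{-v}$ uniformly in $v\ge0$. Hence \eqref{rec}, \eqref{taylor} and Step 3 give
\[
-\varphi''(\lambda)=\lim_{j\to\infty}A\,J_j\big(t_j\,e^{-(2j-3)\lambda/y}\big),\qquad\lambda>0 .
\]
Because $t_j\ge0$, each function of $\lambda$ on the right is completely monotone. This property is preserved by pointwise limits \cite[Chapter 1]{SSV}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{pos}]
Only necessity remains. By Proposition \ref{cm}, $\varphi$ is a Bernstein function, and $\varphi(0)=1$. So \cite[Theorem 3.2]{SSV}
\[
\varphi(y)=1+\gamma y+\int_0^\infty(1-e^{-yu})\,\Pi(du),\qquad y\ge0,
\]
where $\gamma$ and $\Pi$ are the drift and the L\'evy measure of a subordinator $Z$. Since $R$ is analytic at $(-1,0)$ and solves the heat equation, near this point we have the absolutely convergent expansion
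\[
R(\theta,s)=\sum_{j\ge0}\frac{s^j}{j!}\varphi^{(2j)}(-\theta)
=\varphi(-\theta)-\sum_{j\ge1}\frac{s^j}{j!}\int_0^\infty u^{2j}e^{\theta u}\,\Pi(du).
\]
By Fubini's theorem this equals \eqref{Rsub}. The Laplace transforms of $(S,T)$ and $(Z_\tau,[Z]_\tau)$ therefore agree on a nonempty open set, and the two laws coincide.
\end{proof}

\appendix
\section{Proof of Proposition \ref{domain} for $A=0$}\label{app}

Recall that $T\ge0$, so $(0,s_0)\in\Theta$ for every $s_0<0$. Suppose that $L(\cdot,s_0)$ is infinite somewhere. Then there is $\theta_*$ such that $(t\theta_*,s_0)\in\Theta$ for $0\le t<1$, while $(\theta_*,s_0)\notin\Theta$. We derive a contradiction in two steps.

\subsection{The transform is finite at $(\theta_*,s_0)$}
At a point $(\theta,s_0)$ of the segment above, convexity and $k(0,0)=0$ give
\[
|s_0|\,\partial_sk\le\ip{\theta}{\nabla k}-k .
\]
By Jensen's inequality, $k$ is bounded below on the segment. Hence $\Delta k=\partial_sk\le C(1+|\nabla k|)$ there. The Hessian of $k$ in $\theta$ is positive semidefinite, so its norm is at most $\Delta k$. Thus $g(t)=\nabla k(t\theta_*,s_0)$ satisfies $|g'|\le C(1+|g|)$ on $[0,1)$. By Gronwall's inequality $g$ is bounded, and then $k$ is bounded on the segment. Fatou's lemma gives $L(\theta_*,s_0)<\infty$.

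\subsection{The transform is finite near $(\theta_*,s_0)$}
Reweight the law of $(S,T)$ by the density proportional to $e^{\ip{\theta_*}{S}+s_0T}$. Let $(S_1,T_1)$ and $(S_2,T_2)$ be independent with this new law, and let $(\bar S,\bar T)$ be their sum. The reweighting does not change conditional laws given the sum. So \eqref{regr}, with $N=2$ and $A=0$, gives
\begin{equation}\label{reg0}
\E\big[\,|S_1-S_2|^2\ \big|\ \bar S,\bar T\,\big]=\bar T .
\end{equation}
Also $\E\, e^{-\ip{\theta_*}{\bar S}+|s_0|\bar T}=L(\theta_*,s_0)^{-2}<\infty$. Put $c=|\theta_*|/|s_0|$ and $U=(\bar T-c|\bar S|)_+$. Then $\E\, e^{|s_0|U}<\infty$, and so $B=\E\big[Ue^{|s_0|U/2}\big]$ is finite.

Fix $\rho>0$ so large that
\[
\mathbb P(|S_2|\le\rho)\ge\frac12,\qquad \frac{8(c+1)}{\rho}\le\frac1{20},\qquad \frac{4B}{\rho^2}\le3-e .
\]
Let $0\le\lambda\le\lambda_0=\min\big(1/(3\rho),|s_0|/2\big)$ and $K>0$. Define
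\[
w(x)=\exp\big(\lambda\min(|x|,K)\big),\qquad M=\E\, w(S_1).
\]
The function $w$ is bounded and even, and $w(x+x')\le w(x)w(x')$. On the event $G=\{|S_1|\ge3\rho,\ |S_2|\le\rho\}$ we have
\[
|\bar S|\ge2\rho,\qquad |S_1-S_2|\ge|\bar S|/2,\qquad w(S_1)\le2w(\bar S).
\]
Since $w(S_1)\le e$ when $|S_1|<3\rho$, independence and \eqref{reg0} give
\[
\frac{M-e}{2}\le\E[w(S_1);G]
\le8\,\E\Big[\frac{|S_1-S_2|^2}{|\bar S|^2}w(\bar S);\,|\bar S|\ge2\rho\Big]
=8\,\E\Big[\frac{\bar T\,w(\bar S)}{|\bar S|^2};\,|\bar S|\ge2\rho\Big].
\]
Distinguishing the cases $U\le|\bar S|$ and $U>|\bar S|$, we find
\[
\bar T\,w(\bar S)\le(c+1)|\bar S|\,w(\bar S)+Ue^{\lambda U}.
\]
As $\E\, w(\bar S)\le M^2$, it follows that
\[
M\le e+\frac{8(c+1)}{\rho}M^2+\frac{4B}{\rho^2}\le3+\frac{M^2}{20}.
\]
This inequality excludes the value $M=4$. For fixed $K$, the quantity $M$ is continuous in $\lambda$ and equals $1$ at $\lambda=0$. Hence $M<4$ at $\lambda=\lambda_0$. Letting $K\to\infty$ gives $\E\, e^{\lambda_0|S_1|}\le4$.

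Finally, $0\le T_1\le c|S_1|+c|S_2|+U$. By H\"older's inequality, the Laplace transform of $(S_1,T_1)$ is finite near the origin. This means that $(\theta_*,s_0)\in\Theta$, a contradiction. \qed

\end{document}
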